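# A Determinant Criterion and Exact Local Orders for a BFGS Trust Region Method at Nonsingular Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract—** The BFGS trust region method for nonlinear equations models the Jacobian by symmetric positive definite matrices, and its local analysis assumes that they approach the Jacobian. We ask at which solutions the method can be fast without this assumption. Let the Jacobian be Hölder continuous of order $\upsilon$, let $A$ be its value at a nonsingular solution in $R^n$, $n\ge2$, and scale the equations so that $\|A^{-1}\|<1$. We call the solution attainable if sets of starting data of positive measure give arbitrarily small contraction factors at every step, with the iterates near the solution and the matrices near a fixed positive definite matrix. We prove that $A$ must then be either symmetric positive definite, or nonsymmetric with $\det A>0$ and $h^TAh>0$ for some $h$. This condition is also sufficient if the equations are affine or have a nondegenerate leading nonlinear term of degree $1+\upsilon$. For nonsymmetric $A$ there is then an open set of starting data on which the Q-order is exactly the positive root of $t^{2n-1}=t^2+3t+1$ or of $t^{2n+1}=(1+\upsilon)t+\upsilon$, respectively. No monotonicity is assumed.

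**Index Terms—** nonlinear equations, BFGS, trust region, nonmonotone Jacobian, Hölder continuity, Q-order

## I. Introduction

Let $F:R^n\to R^n$ be continuously differentiable with Jacobian $J$, and consider the system

$$F(x)=0. \tag{1}$$

We write $F_k=F(x_k)$ and $f=\frac12\|F\|^2$, where $\|\cdot\|$ is the 2-norm.

Yuan, Wei and Lu [14] solve (1) by a trust region method whose radius is tied to the residual, as in [15]. Its subproblem is

$$\min\ q_k(d)=\tfrac12\|F_k+B_kd\|^2\quad\text{subject to}\quad\|d\|\le c^p\|F_k\|, \tag{2}$$

where $0<c<1$ and $p\ge0$ is an integer. With $d_k=x_{k+1}-x_k$ and $y_k=F_{k+1}-F_k$, the matrices are updated by

$$B_{k+1}=B_k-\frac{B_kd_kd_k^TB_k}{d_k^TB_kd_k}+\frac{y_ky_k^T}{y_k^Td_k}. \tag{3}$$

Fu [4] obtains the order $1+\upsilon$ for this method under a local error bound, Hölder continuity of order $\upsilon$, and the hypothesis that $\|B_k-J(x_k)\|$ is at most a multiple of the distance to the solution set. The matrices $B_k$ are symmetric positive definite, so this hypothesis forces the Jacobian at the limit to be symmetric positive semidefinite. Yet the method is proposed for general systems, and superlinear convergence only requires $B_k$ to be accurate along the steps [3]. Which Jacobians can the method actually handle?

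The classical local theorem of Broyden, Dennis and Moré [2] for (3) assumes a symmetric positive definite Jacobian at the solution. So do the explicit rates in [6], [13] and the recent results on the order of BFGS-type methods in [7], [10]. Modified BFGS methods are known for symmetric equations [9], and global convergence is known for monotone equations [16]. We know of no earlier criterion for a general Jacobian. We keep the conclusion of [2], but ask for it only on a set of positive measure.

**Definition 1.1:** Let $F(x^*)=0$. For a symmetric positive definite $B^*$ and $\theta\in(0,1)$, let $\Omega(B^*,\theta)$ be the set of $(x_0,B_0)$ for which the method is well defined and

$$\|x_0-x^*\|<\theta,\qquad \|B_k-B^*\|<\theta,\qquad \|x_{k+1}-x^*\|\le\theta\|x_k-x^*\| \tag{4}$$

throughout the run. We call $x^*$ *attainable* if there is a $B^*$ such that $\Omega(B^*,\theta)$ has positive Lebesgue measure for every $\theta$. Here $B_0$ ranges over the symmetric positive definite matrices.

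**Definition 1.2:** A real square matrix $A$ is *admissible* if it is symmetric positive definite, or if it is nonsymmetric, $\det A>0$, and $h^TAh>0$ for at least one $h$.

For a nonsingular solution with $\|J(x^*)^{-1}\|<1$ and a Hölder continuous Jacobian, we prove that attainability implies admissibility of $J(x^*)$. We prove the converse, with exact orders in the nonsymmetric case, for affine maps and for maps with a nondegenerate nonlinear term. Thus a solution can be attainable when every eigenvalue of its Jacobian is negative, but never when the determinant is negative.

The converse rests on an exact recursion for the characteristic polynomial of $I-B_k^{-1}J(x^*)$. To leading order, its effect resembles the $2n$-step termination of Broyden's method [5], [11].

Section II states the method and describes admissible matrices. Section III proves necessity, and Section IV proves sufficiency and the rates. Section V gives examples, and Section VI concludes.

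## II. The Method and Admissible Jacobians

We use the algorithm of [4], [14] with stopping tolerance zero and exact subproblem solutions.

**Algorithm 2.1.**

Step 0. Fix $\rho,c\in(0,1)$, a point $x_0$ and a symmetric positive definite $B_0$. Put $k=0$.

Step 1. Stop if $F_k=0$. Otherwise put $p=0$.

Step 2. Let $d$ solve (2), and put $r=(f(x_k)-f(x_k+d))/(q_k(0)-q_k(d))$.

Step 3. If $r<\rho$, increase $p$ by one and return to Step 2. Otherwise put $x_{k+1}=x_k+d$.

Step 4. Use (3) if $y_k^Td_k>0$, and keep $B_{k+1}=B_k$ otherwise. Increase $k$ by one and return to Step 1.

We call $s_k=-B_k^{-1}F_k$ the *full step*.

**Assumption 2.1.** We have $n\ge2$ and $F(x^*)=0$. The matrix $A=J(x^*)$ is nonsingular with $\|A^{-1}\|<1$. For some $\upsilon\in(0,1]$, $\|J(x)-A\|=O(\|x-x^*\|^\upsilon)$.

The bound on $A^{-1}$ can be arranged by scaling $F$. It is the strict form of the condition in [4] that the error bound constant be at least one. For sufficiency we also need the following.

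**Assumption 2.2.** One of two cases holds.

(A) $F$ is affine near $x^*$.

(N) $F(x^*+h)=Ah+G(h)+o(\|h\|^{1+\upsilon})$, where $G$ is continuous and positively homogeneous of degree $1+\upsilon$, and $G(h)$ is not a multiple of $Ah$ for a dense set of $h$.

For a $C^2$ map, (N) holds with $\upsilon=1$ as soon as $F''(x^*)[h,h]$ is not a multiple of $Ah$ for a single $h$. In the proofs we take $x^*=0$ and write $R(x)=F(x)-Ax$.

**Lemma 2.1:** Let Assumption 2.1 hold, fix $B^*$, and let $\theta$ be small enough.

(i) If $\|x_k\|<\theta$, $\|B_k-B^*\|<\theta$ and $\|x_k+s_k\|\le\theta\|x_k\|$, then Algorithm 2.1 takes the full step and applies (3).

(ii) Every run from $\Omega(B^*,\theta)$ takes only full steps and always applies (3).

*Proof:* Here $o(\cdot)$ refers to $\theta\to0$. In (i), $s_k=-A^{-1}F_k+o(\|F_k\|)$ and $F(x_k+s_k)=o(\|F_k\|)$. Hence $s_k$ solves (2) for $p=0$, with $r=1-o(1)$ and $y_k^Ts_k>0$.

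In (ii), $d_k=-(B_k^2+\lambda I)^{-1}B_kF_k$ for some $\lambda\ge0$. The matrix $(B_k^2+\lambda I)^{-1}B_k$ is positive definite, with condition number at most that of $B_k$. Since $y_k=-F_k+o(\|F_k\|)$, we get $y_k^Td_k>0$. Now $B_{k+1}d_k=y_k$ and $\|B_{k+1}-B_k\|<2\theta$ give $d_k=s_k+o(\|F_k\|)$. Part (i), with a larger but still small $\theta$, shows that $d_k=s_k$. ■

The first assertion below is a form of Ballantine's result on triangularization by congruence, from his study of products of positive definite matrices [1]. We prove it because we need the refinement in the second assertion.

**Lemma 2.2:** A nonsingular $A$ is admissible if and only if $I-(B^*)^{-1}A$ is nilpotent for some symmetric positive definite $B^*$.

If $A$ is admissible and nonsymmetric, $B^*$ can be chosen so that $B^*-A$ has rank $n-1$. In case (N), its right and left unit null vectors $e$ and $u$ can also be made to satisfy

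$$u^TG(e)\ne0,\qquad u^TG(-e)\ne0. \tag{5}$$

*Proof:* Nilpotency gives $\det A=\det B^*>0$ and a vector $h\ne0$ with $Ah=B^*h$, so $h^TAh>0$. If $A$ is symmetric, then $(B^*)^{-1}A$ is diagonalizable, and so $A=B^*$. For the converse we may assume that $A$ is nonsymmetric.

*Step 1.* We show by induction on $n$ that $P^TAP$ has positive leading principal minors for some $P$. For $n=2$, take any nonsingular $P$ with first column $h$. For $n\ge3$, we first find $e,g$ with

$$e^TAe>0,\qquad (e^TAe)(g^TAg)>(g^TAe)(e^TAg). \tag{6}$$

If $A+A^T$ is positive definite, any independent pair works. Otherwise there is an $\ell\ne0$ with $\ell^TA\ell=0$ such that $A^T\ell$ is not a positive multiple of $A\ell$. Indeed, if $A+A^T$ is singular, take $\ell$ in its kernel. If it is nonsingular, it is indefinite, and for $n\ge3$ its null cone is not covered by finitely many proper subspaces. The eigenspaces of $A^{-1}A^T$ for positive eigenvalues are proper because $A\ne A^T$, so we can choose $\ell$ outside them.

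Choose $g$ with $(g^TA\ell)(\ell^TAg)<0$. Then (6) holds for $e=\ell+\epsilon h$ with a small $\epsilon$ of suitable sign.

Perturb $e$ so that the form $A-A^T$ is nonzero on the hyperplane $V=\{z:z^TAe=0\}$. This is possible since $n\ge3$. In a basis adapted to $Re\oplus V$, the form $A$ is block triangular. Its restriction to $V$ is nonsymmetric and has positive determinant. By (6), it is positive at $g-(g^TAe/e^TAe)e\in V$. The induction hypothesis applies.

*Step 2.* Let $\mathcal O$ be the nonempty open set of such matrices $P=(P_1,\dots,P_n)$. There are unique $z_j\in P_j+\mathrm{span}(P_1,\dots,P_{j-1})$ with $z_j^TAP_i=0$ for $i<j$. They are rational in $P$, and $z_j^TAz_j>0$. After normalization they form a matrix $Z$ for which $U=Z^TAZ$ is unit upper triangular. Put $B^*=(ZZ^T)^{-1}$. Then

$$I-(B^*)^{-1}A=Z(I-U)Z^{-1}$$

is nilpotent. Its rank is $n-1$ if all $z_j^TAz_{j+1}$ are nonzero.

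None of these rational functions vanishes identically. To see this, start from $P=Z$ and perturb $P_j,P_{j+1}$ so that $P_j^T(A-A^T)P_{j+1}\ne0$. Then perturb the earlier columns to restore $P_j^TAP_i=P_{j+1}^TAP_i=0$ for $i<j$. Now $z_j^TAz_{j+1}=P_j^T(A-A^T)P_{j+1}\ne0$. So the rank is $n-1$ on an open dense subset of $\mathcal O$.

On this subset, the right null vector is parallel to $P_1$, and the left one is normal to $AP_1,\dots,AP_{n-1}$. In case (N), perturb $P_1$ so that neither $G(P_1)$ nor $G(-P_1)$ is a multiple of $AP_1$. A generic perturbation of $P_2,\dots,P_{n-1}$ then gives (5). ■

## III. A Necessary Condition for Attainability

Stable manifold theorems are a standard way to show that an iteration almost never approaches a given point [8]. They do not apply directly here, because the update is not differentiable at the solution. We use a Lyapunov–Perron type summation based on an identity special to (3).

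**Theorem 3.1:** Let Assumption 2.1 hold, and let $m$ be the algebraic multiplicity of $1$ as an eigenvalue of $(B^*)^{-1}A$. For all small $\theta$ and every $B_0$, the set $\{x_0:(x_0,B_0)\in\Omega(B^*,\theta)\}$ has Hausdorff dimension at most $m$. Consequently, if $x^*$ is attainable, then $A$ is admissible.

*Proof:* Assume $m<n$. By Lemma 2.1, all steps are full. Put $W=BA^{-1}$ and $W^*=B^*A^{-1}$. Let the contour $\Gamma$ enclose all eigenvalues of $W^*$ other than $1$, and not the point $1$. For $B$ near $B^*$,

$$Q(B)=\frac1{2\pi i}\oint_\Gamma(\mu I-W)^{-1}d\mu$$

is a smooth real projector of rank $n-m$. Put $\xi_k=Q(B_k)F_k$ and $\eta_k=y_k-As_k$. Constants $C$ are independent of $\theta$ and $k$.

*Step 1.* Drop the index $k$ and write $+$ for $k+1$. Both $B_+$ and $F_+/\|F\|$ are functions of

$$\zeta=\big(F/\|F\|,\ B,\ \eta/\|F\|\big).$$

We have $F_+=(I-W^{-1})F+\eta$. So for small $\theta$, (4) confines $\zeta$ to any prescribed neighborhood of the compact set

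$$K=\{(z,B^*,0):\|z\|=1,\ W^*z=z\}.$$

If $K$ is empty, only $x_0=0$ is possible. Otherwise the two functions are smooth near $K$, and $B_+=B^*$ on $K$. We claim that

$$\xi=T_1(\zeta)\xi_++T_2(\zeta)\eta, \tag{7}$$

where the matrices $T_1,T_2$ are smooth near $K$.

First let $\eta=0$. Then $W_+y=y$, so $Q_+y=0$ and $\xi_+=Q_+F$. With $\sigma=F^TB^{-1}F$, formula (3) gives

$$Q_+(W_+-W)=-\xi_+F^TA^{-1}/\sigma.$$

The resolvent identity therefore yields

$$Q_+(\mu I-W)^{-1}F=\Big(1+\frac{F^TA^{-1}(\mu I-W)^{-1}F}{\sigma}\Big)(\mu I-W_+)^{-1}\xi_+.$$

Integrate over $\Gamma$ and divide by $2\pi i$. The left side becomes $Q_+\xi=(I-Q+Q_+)\xi$, and $I-Q+Q_+$ is close to $I$. This defines $T_1$ as a smooth function of $(F/\|F\|,B)$.

For general $\eta$, the quantity $(\xi-T_1\xi_+)/\|F\|$ is smooth in $\zeta$ and vanishes when $\eta=0$. Taylor's formula gives (7). On a smaller compact neighborhood of $K$, all these functions are bounded and Lipschitz.

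*Step 2.* We have $\|F_{k+j}\|\le C\theta^j\|F_k\|$ and $\|\eta_k\|\le C\|F_k\|^{1+\upsilon}$. Iterating (7), to infinity or to termination, gives for small $\theta$

$$\|\xi_k\|\le C\|F_k\|^{1+\upsilon}. \tag{8}$$

Take two runs from $\Omega(B^*,\theta)$ with the same $B_0$, and mark the second by primes. Put

$$\phi_k=\max\{\|F_k\|,\|F_k'\|\},\qquad D_k=\|F_k-F_k'\|+\phi_k\|B_k-B_k'\|.$$

While neither run has stopped, $\|x_k-x_k'\|+\|s_k-s_k'\|\le CD_k$. Since $\eta_k=R(x_k+s_k)-R(x_k)$, we obtain successively

$$\|\eta_k-\eta_k'\|\le C\phi_k^\upsilon D_k,\qquad \|\zeta_k-\zeta_k'\|\le CD_k/\phi_k,\qquad D_{k+1}\le CD_k.$$

Subtracting the two copies of (7) and using (8), we get

$$\|\xi_k-\xi_k'\|\le C\|\xi_{k+1}-\xi_{k+1}'\|+C\phi_k^\upsilon D_k.$$

If a run stops at index $k$, then $D_k\ge\phi_k$, and (8) gives this bound without the first term on the right. Since $\phi_k\le C\theta^{k+1}$, summation yields, for small $\theta$,

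$$\|\xi_0-\xi_0'\|\le\sum_{k\ge0}C^{2k+2}\theta^{(k+1)\upsilon}D_0\le\tfrac12\|F_0-F_0'\|.$$

Thus $\|F_0-F_0'\|\le2\|(I-Q(B_0))(F_0-F_0')\|$. The possible $F_0$, and hence the possible $x_0$, form a Lipschitz image of a subset of $R^m$.

By Fubini's theorem, the Borel set $\Omega(B^*,\theta)$ is null. Attainability therefore requires $m=n$, and Lemma 2.2 shows that $A$ is admissible. ■

For affine maps and full steps, the obstruction extends to arbitrary starting data.

**Corollary 3.1:** Let $F(x)=A(x-x^*)$, where $A$ is nonsingular and not admissible. Consider the iteration $x_{k+1}=x_k+s_k$ with Step 4. The set of $(x_0,B_0)$ giving an infinite run that converges Q-superlinearly, with $B_k$ tending to a positive definite limit, is null.

*Proof:* For the tail of such a run, (7) holds with $\eta=0$, so $\xi_k=0$ for large $k$. Since $m<n$, there are a complex $z\ne0$ and $\mu\ne0,1$ with

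$$z^TB_k=\mu z^TA,\qquad z^TF_k=0.$$

These relations pass from index $k+1$ to index $k$. If the update is skipped, then $z^TF_{k+1}=(1-1/\mu)z^TF_k$. Otherwise $z^Ty_k=z^TB_{k+1}s_k=\mu z^Ty_k$, so $z^Ty_k=0$, $z^TF_k=0$, and $z^TB_k=z^TB_{k+1}$ by (3). Hence a left eigenvector of $B_0A^{-1}$ annihilates $F_0$.

It remains to show that $B_0A^{-1}$ has distinct eigenvalues for almost every $B_0$. If $A+A^T=0$, then $K$ is empty and no such run exists. Otherwise a generic $e$ has $e^TAe\ne0$, and $A+A^T$ is nonzero on $\{z:z^TAe=0\}$. By induction, $Z^TAZ$ is triangular for some nonsingular $Z$. The eigenvalues are distinct for $B_0=(ZDZ^T)^{-1}$ with a generic positive diagonal $D$. So the discriminant is a nonzero polynomial in $B_0$. ■

## IV. Local Convergence Rate

Throughout this section, Assumptions 2.1 and 2.2 hold. Until Corollary 4.1, $A$ is admissible and nonsymmetric, and $B^*,Z,e,u$ are as in Lemma 2.2. Let $t>1$ be the positive root of

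$$t^{2n-1}=t^2+3t+1\ \text{ in case (A)},\qquad t^{2n+1}=(1+\upsilon)t+\upsilon\ \text{ in case (N)}. \tag{9}$$

For a state $(x,B)$, put

$$s=-B^{-1}F(x),\quad N=I-B^{-1}A,\quad \sigma=s^TBs,\quad \tau=s^TAs,\quad \bar B=B-Bss^TB/\sigma.$$

A plus sign marks quantities after a full step and the update (3). Define

$$\chi(w)=\det(wI-N)=\sum_{j=0}^na_jw^{n-j},\qquad X(w)=\mathrm{adj}(wI-N)s=\sum_{j=0}^{n-1}X_jw^{n-1-j}.$$

When $\tau>0$, decompose $X_j=b_js+Y_j$ with $s^TAY_j=0$, and put $\gamma_j=Y_1^T\bar BY_j/\tau$. Then $b_0=1$ and $Y_0=0$. We set $b_n=\gamma_n=0$ and $Y_n=0$. The polynomials $b(w),Y(w),\gamma(w)$ are formed from these coefficients in the same way as $X(w)$. Comparing coefficients in $(wI-N)X=\chi s$ gives

$$NY_j=Y_{j+1}+(b_{j+1}-a_{j+1})s-b_jNs,\qquad 0\le j\le n-1. \tag{10}$$

**Lemma 4.1:** If $y=As$ and $\tau>0$, then $\chi_+(w)=wb(w)$ and

$$X_j^+=\frac\sigma\tau\Big[(b_{j+1}-a_{j+1}+\gamma_{j+1}-\gamma_j)s+Y_{j+1}\Big],\qquad 0\le j\le n-1. \tag{11}$$

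*Proof:* Put $\mu=1-w$, so that $(A-\mu B)X=\chi Bs$. Then

$$(A-\mu\bar B)X=(\chi+\mu s^TBX/\sigma)Bs.$$

Multiplication by $s^T$ shows that

$$\chi+\mu s^TBX/\sigma=(\tau/\sigma)b. \tag{12}$$

By the rank-one determinant formula, $\det(A-\mu\bar B)=(\tau/\sigma)b\det B$. Moreover,

$$A-\mu B_+=(A-\mu\bar B)(I-\mu sy^T/\tau),$$

and the last factor has determinant $w$. Since $\chi_+$ and $b$ are monic, $\chi_+=wb$.

Subtracting $(A-\mu\bar B)bs=by$ from the equation for $X$ gives

$$(A-\mu\bar B)Y=b\,\big((\tau/\sigma)Bs-y\big).$$

Its leading coefficient reads $\bar BY_1=(\tau/\sigma)Bs-y$. Put $\psi=(1-\tau/\sigma)b+\mu y^TY/\tau$. Using $(A-\mu B_+)s=wy$, we find

$$(A-\mu B_+)(wY+\psi s)=(\tau/\sigma)wb\,(Bs-y)=(\tau/\sigma)\chi_+B_+s_+.$$

Hence $X_+=(\sigma/\tau)(wY+\psi s)$. By (12) and the formula for $\bar BY_1$, we have $\psi=wb-\chi-\mu\gamma$, which gives (11). ■

We shall show that the logarithms of these coefficients obey a linear recursion up to bounded errors. Reading an order from such a recursion is classical [12]. Write $[a]=-\log|a|$ and $[s]=-\log\|s\|$. Let $L$ be the vector with components $[a_j],[b_j]$ for $1\le j\le n-1$, together with $[a_n]$ and $[s]$ in case (N). Define a linear map $M$ by the simultaneous replacements

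$$[a_j]\leftarrow[b_j]\quad(j\le n-1),\qquad [b_j]\leftarrow[a_{j+1}]-[a_1]\quad(j\le n-2),$$

and

$$\begin{aligned}
\text{(A):}\quad&[b_{n-1}]\leftarrow[a_1]+[b_1]+[b_{n-1}];\\
\text{(N):}\quad&[b_{n-1}]\leftarrow[a_n]-[a_1],\quad [a_n]\leftarrow\upsilon[s],\quad [s]\leftarrow[s]+[a_1].
\end{aligned}$$

Put $\alpha_j=1+t^2+\dots+t^{2j-2}$, so that $\alpha_{j+1}=1+t^2\alpha_j$. Then (9) is equivalent to

$$t(t-1)\alpha_{n-1}=t+1\ \text{ in case (A)},\qquad t(t-1)\alpha_n=\upsilon\ \text{ in case (N)}. \tag{13}$$

Let $L^*$ have the entries $\alpha_j$, $t\alpha_j$ and $1/(t-1)$ in the places of $[a_j]$, $[b_j]$ and $[s]$.

**Lemma 4.2:** We have $ML^*=tL^*$. The eigenvalue $t$ is simple, and all other eigenvalues of $M$ have smaller modulus.

*Proof:* Regard $t$ as an indeterminate, and in case (N) multiply $L^*$ by $t-1$. Its entries are then polynomials, one of each degree below the dimension of $L$. The vector $(tI-M)L^*$ has a single nonzero entry $\pi(t)$, the difference of the two sides of (13). So $M$ represents multiplication by $t$ modulo $\pi$, and $\pi$ is its characteristic polynomial.

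The equation $(t+1)\pi(t)=0$ is (9). Its right side has nonnegative coefficients, and its constant and linear terms are positive. By Descartes' rule the positive root is simple, and by the triangle inequality it strictly dominates all other roots. ■

Write $L=\lambda L^*+L'$, with $L'$ in the complementary invariant subspace of $M$. Choose a norm on that subspace and $t'\in(1,t)$ such that $\|ML'\|\le t'\|L'\|$. We call a state *$\kappa$-regular* if $L$ is finite and

$$\|x\|<\kappa,\quad \|B-B^*\|<\kappa,\quad \min_\pm\Big\|\frac s{\|s\|}\pm e\Big\|<\kappa,\quad \lambda>\frac1\kappa,\quad \|L'\|<\kappa\lambda.$$

In case (A) we also require $|a_n|<|a_1^3b_1b_{n-1}|$. Since $e^TAe=e^TB^*e>0$, the ratio $\tau/\|s\|^2$ is bounded below by a positive constant in regular states when $\kappa$ is small.

The symbol $\omega$ denotes any scalar, vector or matrix of size $O(\exp(-\beta\lambda))$, with $\beta>0$ and the implied constant independent of the state. The symbol $\asymp$ denotes two-sided bounds with such constants.

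**Lemma 4.3:** If $\kappa$ is small enough, a full step from a $\kappa$-regular state satisfies

$$x_+=\omega\|x\|,\qquad B_+=B+\omega,\qquad s_+=-a_1(s+\omega\|s\|),\qquad L_+=ML+O(1).$$

In case (A), $a_n^+=0$.

*Proof:* Assign the weights $\alpha_j$, $t\alpha_j$ and $1/(t-1)$ to the quantities $|a_j|$, $|b_j|$ and $\|s\|$ that occur in $L$. Only finitely many monomials in these quantities appear below. For small $\kappa$, each one of positive weight is $\omega$. By (13), $\|s\|^\upsilon$ has weight $t\alpha_n$ in case (N). In case (A), $a_1^2b_1b_{n-1}$ has weight $\alpha_n$, and $a_n$ is $\omega$ times this monomial.

*Step 1.* Suppose first that $y=As$. By homogeneity we may take $\|s\|=1$ in this step. The kernel of $N^*=I-(B^*)^{-1}A$ is $Re$, and $e^TAe>0$. Hence

$$\|z\|\le C\|Nz\|\quad\text{whenever } s^TAz=0. \tag{14}$$

Applying (14) to (10) for $j=n-1,\dots,1$ gives $\|Y_1\|\le\omega(|a_1|+\|Ns\|)$. The case $j=0$ of (10) then gives

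$$Ns=-a_1(s+\omega).$$

In particular, $y=Bs+\omega$, $\sigma/\tau=1+\omega$ and $B_+=B+\omega$.

For $j\ge1$, the quantities $a_{j+1}$ and $b_{j+1}$ are $\omega a_1b_j$, since $\alpha_{j+1}>1+t\alpha_j$. A second downward induction in (10) yields

$$NY_j=a_1b_j(s+\omega),\qquad 1\le j\le n-1.$$

By (14), $Y_j=a_1b_j(z+\omega)$, where $z=Y_1/(a_1b_1)$ and $\|z\|\asymp1$. Since $s^TAz=0$ and $\tau\asymp1$, the vector $z$ stays away from the line $Rs$. Thus $z^T\bar Bz\asymp1$ and

$$|\gamma_j|\asymp|a_1^2b_1b_j|,\qquad 1\le j\le n-1. \tag{15}$$

The weight in (15) exceeds $\alpha_{j+1}$ by $1+t-t(t-1)\alpha_j$. By (13), this number is positive, except for $j=n-1$ in case (A), where it is zero. Therefore (11) has a single dominant term. Restoring the scale of $s$, we get

$$X_j^+=-a_{j+1}(s+\omega\|s\|),\qquad 0\le j\le n-1, \tag{16}$$

with $a_n$ replaced by $\gamma_{n-1}$ in case (A). Lemma 4.1 also gives $a_j^+=b_j$ for $1\le j\le n$.

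*Step 2.* In case (N), $y=As+\eta$, where $\eta=R(x_+)-R(x)=O(\|s\|^{1+\upsilon})$. Compare the step with the one from Step 1 that has the same $B$ and $s$. The quantities $B_+$, $a_j^+$ and $X_j^+/\|s\|$ change by $O(\|s\|^\upsilon)$. The weight $t\alpha_n$ of this error exceeds both $\alpha_n$ and $t\alpha_{n-1}$. So (16) and $B_+=B+\omega$ remain true, and $a_j^+=b_j(1+\omega)$ for $j\le n-1$.

In both cases $s_+=X_0^+$ has the asserted form. Also $F(x_+)=-B_+s_+$, so $x_+=\omega\|x\|$. From (16),

$$b_j^+=\frac{s_+^TAX_j^+}{s_+^TAs_+}=\frac{a_{j+1}}{a_1}(1+\omega).$$

The one exception is $j=n-1$ in case (A), where (15) gives $|b_{n-1}^+|\asymp|a_1b_1b_{n-1}|$.

*Step 3.* It remains to show that $|a_n^+|\asymp\|s\|^\upsilon$ in case (N). The secant equation gives $N_+s=B_+^{-1}\eta$, so

$$(\det N_+)s=\mathrm{adj}(N_+)B_+^{-1}\eta=\frac{\mathrm{adj}(B_+-A)\,\eta}{\det B_+}.$$

As $\kappa\to0$, the matrix $\mathrm{adj}(B_+-A)$ tends uniformly to a nonzero multiple of $eu^T$. Since $x=-s+\omega\|s\|$ and $x_+=\omega\|s\|$, we also have

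$$\eta=-\|s\|^{1+\upsilon}\big(G(\pm e)+o(1)\big).$$

Now (5) gives the required two-sided bound. Taking logarithms in all the estimates proves $L_+=ML+O(1)$. ■

**Theorem 4.1:** Let Assumptions 2.1 and 2.2 hold, let $A$ be admissible and nonsymmetric, and let $B^*$ be as in Lemma 2.2. For every $\theta\in(0,1)$, the set $\Omega(B^*,\theta)$ contains a nonempty open set from which Algorithm 2.1 takes only full steps, does not terminate, and satisfies

$$\lim_{k\to\infty}\frac{\log\|x_{k+1}-x^*\|}{\log\|x_k-x^*\|}=t,$$

with $t$ given by (9). Along these runs, $B_k$ tends to a positive definite $B_\infty$ for which $I-B_\infty^{-1}A$ is nilpotent.

*Proof:* Fix $\kappa<\theta$ small enough for Lemmas 2.1 and 4.3.

*Step 1.* We construct regular states with arbitrarily large $\lambda$. For large $\Lambda$, put

$$B_0=(ZDZ^T)^{-1},\qquad D=\mathrm{diag}\big(1-\exp(-\Lambda t^{2j-2})\big)_{j=1}^n.$$

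In case (A), replace the last diagonal entry by $1$. The matrix $N_0=Z(I-DU)Z^{-1}$ has eigenvalues $1-D_{jj}$. Hence $|a_j|\asymp\exp(-\Lambda\alpha_j)$, except that $a_n=0$ in case (A).

At $B=B^*$ we have $b_j=s^TA(N^*)^js/s^TAs$. For $1\le j\le n-1$, these functions vanish at $s=e$, with differentials

$$h\mapsto e^TA(N^*)^jh/e^TAe.$$

On a Jordan chain of $N^*$, these differentials form a triangular system with unit diagonal. By the implicit function theorem, there is a direction $s$, tending to $e$ as $\Lambda\to\infty$, for which $b_j=\exp(-\Lambda t\alpha_j)$ at $B_0$.

Scale $s$ to have length $\exp(-\Lambda/(t-1))$, and solve $F(x_0)=-B_0s$ near $0$. Then $L_0=\Lambda L^*+O(1)$. For large $\Lambda$, this state and all sufficiently close states are $(\kappa/2)$-regular, with $\lambda_0$ as large as we wish.

*Step 2.* While the states are $\kappa$-regular, Lemma 4.3 gives

$$|\lambda_{k+1}-t\lambda_k|\le C,\qquad \|L_{k+1}'\|\le t'\|L_k'\|+C. \tag{17}$$

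For large $\lambda_0$, these bounds imply $\lambda_{k+1}\ge t'\lambda_k$ and preserve $\|L_k'\|<\kappa\lambda_k$. The total change of $B_k$, and of the direction of $s_k$ up to sign, is at most

$$C\sum_{k\ge0}\exp\big(-\beta(t')^k\lambda_0\big)<\kappa/2.$$

Also $\|x_{k+1}\|\le\kappa\|x_k\|$. By induction, all states are $\kappa$-regular. Lemma 2.1 shows that Algorithm 2.1 takes these steps, and (4) holds.

By (17), $\lambda_k/t^k$ has a positive limit and $\|L_k'\|=O((t')^k)$. Since $[s_{k+1}]-[s_k]=[a_1]_k+o(1)$ and $\|x_k\|\asymp\|s_k\|$, the ratio $-\log\|x_k\|/t^k$ also has a positive limit. This proves the order. Finally, the changes of $B_k$ are summable and $a_1,\dots,a_n$ tend to zero, which proves the assertion about $B_\infty$. ■

**Corollary 4.1:** Under Assumptions 2.1 and 2.2, $x^*$ is attainable if and only if $J(x^*)$ is admissible.

*Proof:* By Theorems 3.1 and 4.1, only sufficiency for symmetric positive definite $A$ remains. In that case, under the Hölder condition of Assumption 2.1, the bounded deterioration theorem of [2] shows that full-step BFGS satisfies (4) with $B^*=A$, for any given $\theta$, from all starting data close enough to $(x^*,A)$. Lemma 2.1 transfers this to Algorithm 2.1. ■

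**Remark.** The condition $\|A^{-1}\|<1$ enters only through Lemma 2.1. For the full-step iteration, all results hold with nonsingularity in its place.

## V. Examples

Consider

$$F(x)=Ax+\begin{pmatrix}x_1^2\\0\end{pmatrix},\qquad A=6\begin{pmatrix}1&-4\\1&-3\end{pmatrix},\qquad B^*=6\begin{pmatrix}1&1\\1&2\end{pmatrix}.$$

Both eigenvalues of $A$ equal $-6$, and $\|A^{-1}\|\le\sqrt{27}/6<1$. We have

$$I-(B^*)^{-1}A=\begin{pmatrix}0&5\\0&0\end{pmatrix},$$

and (5) holds with $e=(1,0)^T$ and $u=(1,-1)^T/\sqrt2$. So Algorithm 2.1 converges to the origin from an open set of starting data, with Q-order equal to the positive root of $t^5=2t+1$. Without the quadratic term, Theorem 4.1 gives the order $1+\sqrt2$.

Now exchange the two equations. The merit function $f$, the error bound constant and the Hölder constant are unchanged. The determinant becomes negative, so by Theorem 3.1 the origin is no longer attainable.

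Table I lists rounded roots of (9). They are theoretical orders, not measurements.

**TABLE I. Q-orders in Theorem 4.1**

| $n$ | Case (A) | Case (N), $\upsilon=1$ | Case (N), $\upsilon=1/2$ |
|---|---|---|---|
| 2 | 2.414 | 1.291 | 1.178 |
| 3 | 1.508 | 1.190 | 1.117 |
| 5 | 1.224 | 1.112 | 1.070 |

## VI. Conclusions

At a suitably scaled nonsingular solution of an affine or nondegenerate system, the BFGS trust region method can converge fast, in the sense of Definition 1.1, exactly when the Jacobian is admissible. For a nonsymmetric Jacobian, this requires only a positive determinant and one direction of positive curvature. Nilpotency of $I-B_\infty^{-1}J(x^*)$ then takes the place of convergence of $B_k$ to the Jacobian, and the order on the constructed sets is given by (9).

These open sets are not full neighborhoods of $(x^*,B^*)$, and we make no convergence claim for a prescribed initial matrix such as $B_0=I$. Sufficiency for degenerate nonlinear terms, and the corresponding criterion at nonisolated solutions, are not settled here.

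## References

[1] C.S. Ballantine, "Products of positive definite matrices. III," *J. Algebra*, vol. 10, pp. 174–182, 1968.

[2] C.G. Broyden, J.E. Dennis, J.J. Moré, "On the local and superlinear convergence of quasi-Newton methods," *J. Inst. Math. Appl.*, vol. 12, pp. 223–245, 1973.

[3] J.E. Dennis, J.J. Moré, "A characterization of superlinear convergence and its application to quasi-Newton methods," *Math. Comp.*, vol. 28, pp. 549–560, 1974.

[4] H.W. Fu, "Improved convergence results of a BFGS trust region quasi-Newton method for nonlinear equations," manuscript received December 2019.

[5] D.M. Gay, "Some convergence properties of Broyden's method," *SIAM J. Numer. Anal.*, vol. 16, pp. 623–630, 1979.

[6] Q. Jin, A. Mokhtari, "Non-asymptotic superlinear convergence of standard quasi-Newton methods," arXiv:2003.13607.

[7] J. Kumada, N. Marumo, A. Takeda, "Optimal curvature pairs for BFGS: global superlinear and doubly exponential convergence," arXiv:2612.45875.

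[8] J.D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M.I. Jordan, B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, vol. 176, pp. 311–337, 2019.

[9] D.H. Li, M. Fukushima, "A globally and superlinearly convergent Gauss–Newton-based BFGS method for symmetric nonlinear equations," *SIAM J. Numer. Anal.*, vol. 37, pp. 152–172, 1999.

[10] B. Liu, C. Li, Z. Wen, "The minimum Q-order of BFGS with exact line search is one," arXiv:2609.00596.

[11] D.P. O'Leary, "Why Broyden's nonsymmetric method terminates on linear equations," *SIAM J. Optim.*, vol. 5, pp. 231–235, 1995.

[12] J.M. Ortega, W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[13] A. Rodomanov, Y. Nesterov, "Rates of superlinear convergence for classical quasi-Newton methods," *Math. Program.*, vol. 194, pp. 159–190, 2022.

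[14] G.L. Yuan, Z.X. Wei, X.W. Lu, "A BFGS trust-region method for nonlinear equations," *Computing*, vol. 92, pp. 317–333, 2011.

[15] J.L. Zhang, Y. Wang, "A new trust region method for nonlinear equations," *Math. Methods Oper. Res.*, vol. 58, pp. 283–298, 2003.

[16] W.J. Zhou, D.H. Li, "A globally convergent BFGS method for nonlinear monotone equations without any merit functions," *Math. Comp.*, vol. 77, pp. 2231–2240, 2008.
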